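# Partial Disentanglement in Closed Form via the Consistency Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of *partial disentanglement via mechanism sparsity* describes the ambiguity of a sparsest latent causal model through the zeros of an integer matrix $S(\mathbf 1-S)^\top$ built from the ground-truth graph. We ask what the values of this matrix mean. They are the eigenvalues of an operator, the *consistency Laplacian*, which can be computed from any whitened perfect fit, however entangled. Diagonalizing a random element of its kernel yields a sparsest model and the ground-truth graph. Given a dense fit, the sparsity-constrained problem is therefore solvable in polynomial time, without an edge budget, and its sufficient variability assumption can be tested. The nonzero eigenvalues govern robustness: a second polynomial-time algorithm recovers every graph exactly under a constant error per latent factor, with an entanglement bound that is optimal up to a universal constant. Finally, we show that the edge count has spurious strict local minima, and that minimizing it is NP-hard when sufficient variability fails slightly.

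## 1 Introduction

Causal representation learning seeks latent variables, and the mechanisms relating them, from unstructured observations (Schölkopf et al., 2021). Its *identifiability* results usually describe the global solutions of an optimization problem. Whether those solutions can be found is a separate question.

For *mechanism sparsity* (Lachapelle et al., 2022), the problem is to fit the data with as few latent edges as possible. Lachapelle and Lacoste-Julien (2022), hereafter LL22, showed that its solutions agree with the ground truth up to a permutation and a *consistent* matrix. Lachapelle et al. (2026) extended this to nonparametric mechanisms. Both works estimate the model through a nonconvex relaxation with an edge budget. The right budget is the unknown number of true edges, and the relaxation has no guarantee of reaching a solution.

Consistency is defined by a curious formula. One forms $S(\mathbf 1-S)^\top$ from an adjacency matrix $S$, and then keeps only the positions of its zeros. Do the discarded integers mean anything, and can they be measured before disentangling? Answering this question leads to a solution of the optimization problem.

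**Contributions:** We show that these integers are the spectrum of an operator computed from an entangled fit (Thm. 6). One linear system and one eigendecomposition then give a sparsest model, for every graph, with a certificate of optimality (Thm. 7). We make the guarantee quantitative, with constants independent of the graph and its size (Thm. 9). We also exhibit a model at which lowering the budget cannot preserve the fit (Prop. 11), and prove hardness without sufficient variability (Thm. 12). To our knowledge, these are the first polynomial-time guarantees for mechanism sparsity on arbitrary graphs.

The closest work is that of Zheng et al. (2026), who rotate a linearly identified representation to make the Jacobian of the observations sparse. They show that, under orthogonality, distinct supports suffice for disentanglement. Their exact and robust guarantees concern global minimizers of a support count, and their default estimator is an $\ell_1$ relaxation. Our algorithm also solves their population problem. Constructive methods exist for linear models under interventions (Squires et al., 2023), where each change is labelled by its environment. Temporal edges carry no such labels.

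Li et al. (2022) study the matrix spaces supported on graphs and show that congruence of the spaces is equivalent to isomorphism of the graphs. Finding a hidden basis from an algebra of symmetries is an established idea (Maehara and Murota, 2011; Kayal, 2012; Brooksbank et al., 2024), and Thm. 7 follows it. Work related to Thm. 9 is discussed after its statement.

## 2 Background

### 2.1 A latent causal model and its fits

We observe actions $a^t$, ranging over a product subset of $\mathbb R^{d_a}$, and vectors $x^t=f(z^t)+\varepsilon^t$. The observation noise $\varepsilon^t$ is independent Gaussian with fixed variance, and $f$ is a diffeomorphism onto its image. The latent vector $z^t$ ranges over an open convex subset of $\mathbb R^d$, has finite conditional covariance, and follows

$$p(z^t\mid z^{<t},a^{<t})\propto h(z^t)\exp\{(z^t)^\top\lambda(z^{<t},a^{<t})\}.$$

The graph $G=[G^z\ G^a]$ of the model $\theta=(f,h,\lambda)$ has $G^z_{ij}=1$ when $\lambda_i$ depends on the past of $z_j$, and $G^a_{i\ell}=1$ when it depends on the past of $a_\ell$.

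This is the setting of the main theorem of LL22, with the coordinatewise sufficient statistic absorbed into $f$. They take $h$ to be a product. We call that case **independent noise**, and assume it only where stated.

For invertible $L$, let $\theta\cdot L$ be the same process written in the coordinates $\hat z=L^{-1}z$. Its decoder is $f\circ L$, its base measure is $h\circ L$, and its natural parameter is $L^\top\lambda(L\hat z^{<t},a^{<t})$. We call these models the **fits** of $\theta$. The name is justified by the following result.

**Theorem 1** (Linear identifiability; Khemakhem et al., 2020; Lachapelle et al., 2022; see LL22, Thm. 4). *Let two models in the class of LL22 induce the same distribution of observations for every action sequence. If the values of $\lambda$ affinely span $\mathbb R^d$, then $f^{-1}=L\hat f^{-1}+b$ and, on corresponding histories, $\hat\lambda=L^\top\lambda+c$, for an invertible $L$ and vectors $b,c$.*

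By Gaussian deconvolution, $z$ and $L\hat z+b$ then have the same law. The shifts $b,c$ affect nothing below, so we drop them.

Suppose $\theta$ has independent noise. Fix a history, and scale the true factors so that their conditional covariance there is $I$. A fit is **whitened** if its conditional covariance at that history is also $I$, or equivalently if $L$ is orthogonal. Any fit can be whitened using its own covariance.

### 2.2 Sufficient variability and consistency

**Definition 2** (Variability spaces). Let $V^z\subseteq\mathbb R^{d\times d}$ be the span of the Jacobians of $\lambda$ with respect to $z^\tau$, over all histories and all $\tau<t$. Let $V^\ell\subseteq\mathbb R^d$ be the span of the changes in $\lambda$ caused by changing a single $a^\tau_\ell$. Write $\mathcal V=(V^z,V^1,\dots,V^{d_a})$.

By the chain rule, the spaces of $\theta\cdot L$ are

$$\mathcal V\cdot L:=(L^\top V^zL,\ L^\top V^1,\dots,L^\top V^{d_a}).\tag{1}$$

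For a graph $G$, let $\mathcal V_G$ consist of $\operatorname{span}\{e_ie_j^\top:G^z_{ij}=1\}$ and the spaces $\operatorname{span}\{e_i:G^a_{i\ell}=1\}$. We call tuples of this form **aligned**. A model with graph $G$ is **sufficiently variable** if $\mathcal V=\mathcal V_G$. This restates the time- and action-variability assumptions of LL22.

Each space of a model lies in the corresponding space of $\mathcal V_G$. Hence

$$\|G\|_0\ \ge\ \nu:=\dim V^z+\sum_\ell\dim V^\ell,\tag{2}$$

with equality exactly under sufficient variability. All fits share the same $\nu$.

Let $\mathbf 1$ denote an all-ones matrix, and set

$$S:=[\,G^z\ \ (G^z)^\top\ \ G^a\,],\qquad N:=S(\mathbf 1-S)^\top.$$

Thus $N_{ij}$ counts the parents, children and actions that $i$ has and $j$ lacks. The three consistency conditions of LL22 (Defs. 6 and 7) combine into one.

**Definition 3** (Consistency). A matrix $C$ is **consistent** if $N_{ij}\ge1$ implies $C_{ij}=0$. A fit $\hat\theta=\theta\cdot L$ is consistent with $\theta$, written $\theta\sim_{\rm con}\hat\theta$, if there is a permutation matrix $P$ such that $G^z=P^\top\hat G^zP$, $G^a=P^\top\hat G^a$, and $LP$ is consistent.

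**Theorem 4** (LL22, Thm. 8). *In the setting of Thm. 1, if $\theta$ is sufficiently variable and $\|\hat G\|_0\le\|G\|_0$, then $\theta\sim_{\rm con}\hat\theta$.*

## 3 Partial Disentanglement via the Consistency Spectrum

Our input is a fit $\hat\theta$ obtained without any sparsity constraint. We use it only through bases of its variability spaces $\hat{\mathcal V}$. Running times count real arithmetic operations and eigendecompositions.

### 3.1 The consistency Laplacian

**Definition 5** (Consistency Laplacian). Given a tuple $\mathcal V$, choose orthonormal bases $(J_p)$ of $V^z$ and $(v_{\ell p})$ of $V^\ell$. The **consistency Laplacian** $\mathcal L_{\mathcal V}$ is the self-adjoint operator on $\mathbb R^{d\times d}$ with quadratic form

$$\langle X,\mathcal L_{\mathcal V}X\rangle=\sum_p\operatorname{dist}(X^\top J_p,V^z)^2+\sum_p\operatorname{dist}(J_pX,V^z)^2+\sum_{\ell,p}\operatorname{dist}(X^\top v_{\ell p},V^\ell)^2.$$

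Matrices carry the Frobenius inner product. Each sum is a squared Hilbert–Schmidt norm, so the choice of bases does not matter. The kernel is

$$\mathcal K(\mathcal V)=\{X:\ X^\top V^z\subseteq V^z,\ \ V^zX\subseteq V^z,\ \ X^\top V^\ell\subseteq V^\ell\ \text{for all }\ell\}.\tag{3}$$

**Theorem 6** (The consistency spectrum). *Let $\theta$ be sufficiently variable, and let $\hat\theta=\theta\cdot L$.*

1. *$\mathcal K(\hat{\mathcal V})=\{L^{-1}CL: C\text{ is consistent}\}$.*
2. *If $\theta$ has independent noise and $\hat\theta$ is whitened, the $d^2$ eigenvalues of $\mathcal L_{\hat{\mathcal V}}$ are the $d^2$ entries of $S(\mathbf 1-S)^\top$. More precisely, with $b_i:=L^\top e_i$,*
$$\mathcal L_{\hat{\mathcal V}}(b_ib_j^\top)=N_{ij}\,b_ib_j^\top.$$

The proof is in App. A.1. The theorem also explains why invertible consistent matrices form a group (LL22, Thm. 20). The set (3) is visibly an algebra containing $I$, and the inverse of a matrix is a polynomial in that matrix.

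### 3.2 Computing a sparsest model

**Algorithm 1.**

1. Solve the linear system defining $\mathcal K(\hat{\mathcal V})$.
2. Draw $X$ from a nondegenerate Gaussian on $\mathcal K(\hat{\mathcal V})$. Reject if $X$ has a repeated eigenvalue over $\mathbb C$.
3. Form a matrix $R$ whose columns are one eigenvector for each real eigenvalue, and the real and imaginary parts of one eigenvector for each conjugate pair.
4. Return $R$ if $\hat{\mathcal V}\cdot R$ is aligned. Otherwise reject.

The *symmetric variant* draws $X$ from the symmetric matrices in $\mathcal K(\hat{\mathcal V})$ and uses unit eigenvectors.

**Theorem 7** (Mechanism sparsity in closed form). *Let $\hat\theta$ be any fit of any model $\theta$.*

1. ***[Test]*** *If some fit of $\theta$ is sufficiently variable, Algorithm 1 returns a matrix almost surely. Otherwise it always rejects.*
2. ***[Optimality]*** *Whenever it returns $R$, the model $\hat\theta\cdot R$ has the fewest edges among all fits.*
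3. ***[Disentanglement]*** *If $\theta$ is sufficiently variable, then $\theta\sim_{\rm con}\hat\theta\cdot R$ almost surely. If in addition $\theta$ has independent noise and $\hat\theta$ is whitened, the same holds for the symmetric variant, with $R$ orthogonal.*

The proof is in App. A.2. The sparsity hypothesis of Thm. 4 has become an output of the algorithm. The true number of edges is also an output, since it equals $\nu$.

**The noise.** In general, $\hat\theta\cdot R$ need not have independent noise. For the Gaussian models used in the experiments of LL22, the symmetric variant preserves independence.

**Testing the assumption.** A rejection almost surely refutes sufficient variability. Conversely, suppose the ground truth is a sparsest model among its own fits. If the algorithm returns a matrix, then $\|G\|_0=\nu$, so the ground truth is sufficiently variable.

**Other settings.** The proof uses only the transformation rule (1). For Zheng et al. (2026), take $V^z=0$ and let $V^\ell$ be the essential span of the gradients of the $\ell$th observed coordinate. Their no-cancellation assumption says that this tuple is aligned. The symmetric variant thus returns a global minimizer of their support count.

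In the nonparametric setting of Lachapelle et al. (2026), $z=v(\hat z)$ for a smooth diffeomorphism $v$. Fix $\hat z$. Take the mixed Hessians of the log transition density at $\hat z^t=\hat z^\tau=\hat z$, and the action differences of its score at $\hat z^t=\hat z$. Their spans obey (1) with $L=Dv(\hat z)$. Wherever the true spans equal $\mathcal V_G$, Algorithm 1 recovers $Dv(\hat z)$ up to a consistent matrix and a permutation. We do not address the integration of these differentials.

#### 3.2.1 An example & interpretation

The running example of LL22 has $G^z=0$ and five pairs of factors, targeted by the action sets $\{1\},\{2\},\{3\},\{4\},\{1,5\}$. The matrix $N$ is constant on $2\times2$ blocks, with values

$$\begin{bmatrix}0&1&1&1&0\\1&0&1&1&1\\1&1&0&1&1\\1&1&1&0&1\\1&2&2&2&0\end{bmatrix}.$$

Every whitened fit, even one whose action graph is complete, therefore has a Laplacian with eigenvalues $0,1,2$ of multiplicities $24,64,12$. The 24 zero eigenvalues correspond to the 24 entries that consistency leaves free. The first and last pairs are separated by one action, while the second and last are separated by three. The next theorem turns such counts into error bounds.

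### 3.3 Estimation from inexact variability spaces

The kernel (3) can collapse under arbitrarily small errors, so inexact input needs its own treatment. In this subsection, $\theta$ is sufficiently variable with independent noise, and $\hat\theta=\theta\cdot L$ is whitened.

Let $\Pi^z,\Pi^\ell$ be the orthogonal projections onto $\hat V^z,\hat V^\ell$. We are given self-adjoint estimates

$$\tilde\Pi^z=\Pi^z+E^z,\qquad\tilde\Pi^\ell=\Pi^\ell+E^\ell.$$

The errors may be adversarial.

**Definition 8** (Error per factor).

$$\|E\|_*^2:=\max_{\|u\|=1}\ \sum_{q=1}^d\Big(\|E^z(ue_q^\top)\|_F^2+\|E^z(e_qu^\top)\|_F^2\Big)+\sum_\ell\|E^\ell u\|^2.$$

This measures the error on the edges incident to one latent direction. It does not grow when disjoint systems, each with its own error, are placed side by side. If $\|E\|_{\rm op}$ is the largest operator norm among $E^z$ and the $E^\ell$, then $\|E\|_*\le\sqrt{2d+d_a}\,\|E\|_{\rm op}$.

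Put $w_{ij}:=N_{ij}+N_{ji}$, the Hamming distance between rows $i$ and $j$ of $S$. Let $\gamma^2$ be the smallest nonzero $w_{ij}$, with $\gamma=\infty$ if there is none. Always $\gamma\ge1$.

**Theorem 9** (Quantitative partial disentanglement). *Suppose we are given $p\in(0,1)$ and $\eta>0$ with $\|E\|_*\le\eta\le\gamma/16$. A randomized algorithm runs in time polynomial in $d$, $d_a$, $1/\eta$ and $\log(1/p)$. With probability at least $1-p$, it returns a $d\times d$ matrix $U$ with unit columns and a graph $\tilde G$ such that, after relabelling the output factors:*

1. ***[Every factor]*** *The output factor $(U^\top\hat z)_i=\sum_jC_{ji}z_j$, where $C=LU$, satisfies*
$$\sum_j(N_{ij}+N_{ji})\,C_{ji}^2\le32\eta^2\qquad\text{for every }i.$$
2. ***[The graph]*** *If $\min\{\eta,\|E\|_{\rm op}\}\le1/4$, then $\tilde G=G$.*
3. ***[A rotation]*** *Any orthogonal matrix $R$ nearest to $U$ in Frobenius norm satisfies $d^{-1/2}\|LR-C_0\|_F\le16\eta/\gamma$ for some orthogonal consistent $C_0$.*

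The proof is in App. A.3. In particular, **an error of $1/16$ per factor allows exact recovery of every graph, in every dimension.** If distinct rows of $S$ differ in at least a fraction $\alpha$ of their positions, an operator-norm error of $\sqrt\alpha/16$ also suffices.

Neither the rate nor the threshold can be improved by more than a constant (App. A.4).

**Proposition 10** (Optimality). *For every integer $\gamma^2\ge1$ and every $0<\eta\le\gamma/\sqrt8$, there are two ground truths with this $\gamma$ that admit the same input with error $\eta$. For any output, the sum in Thm. 9(1) is at least $\eta^2$ for some factor under one of them. At $\eta=\gamma/\sqrt8$, their axes differ by $45^\circ$.*

**The algorithm.** We cut the estimated projections into nearly commuting symmetric matrices and locate their approximate joint eigenvalues. Diagonalizing a random linear combination, as analysed by He and Kressner (2024), gives bounds in terms of the total Frobenius error, with polynomial dependence on the dimension. Ma et al. (2016) tolerate constant spectral error for tensors with orthogonal components, whereas rows of $S$ can be nested or repeated.

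We instead use a random walk that discretizes quantum state diffusion (Gisin and Percival, 1992). For commuting matrices, martingale arguments show that this diffusion collapses to joint eigenvectors (Adler et al., 2001). Our main step, Lemma 15, shows that the walk comes close to *every* joint eigenvalue with inverse-polynomial probability, despite the perturbation. Candidates are checked with the quadratic pseudospectrum of Cerjan et al. (2023).

## 4 Two Obstructions

LL22 start from a complete graph and gradually lower the edge budget. One might hope that the model can always follow this schedule while keeping a perfect fit. This fails even for single-target actions.

**Proposition 11** (A spurious strict local minimum). *Let $d=d_a=7$, with standard Gaussian latent noise, real actions and $\lambda=a^{t-1}$. This model is sufficiently variable and has 7 edges. It has a whitened fit with 28 edges such that every other nearby whitened fit has at least 29.*

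No continuous path of whitened fits can leave this point within a budget of 28. We make no claim about how often training meets such points. Algorithm 1 goes from this one directly to the ground truth.

The second obstruction shows that sufficient variability also has a computational role. When it holds, the minimum number of edges is $\nu$, a sum of ranks.

**Theorem 12** (Hardness near sufficient variability). *Fix $c>0$. Given a Markov model with standard Gaussian latent noise and a quadratic $\lambda$ with integer coefficients, it is NP-hard to compute the least number of edges among its fits with independent noise. This holds even if the values of $\lambda$ affinely span $\mathbb R^d$ and $\|G\|_0-\nu\le\|G\|_0^c$.*

Both proofs are in App. A.5. Without the independence requirement, the problem already contains matrix sparsification, which is NP-hard (McCormick, 1983).

## 5 Conclusion

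The matrix that defines consistency is a spectrum that can be measured on an entangled model. Its zero eigenspace gives a sparsest representation, and its nonzero eigenvalues bound the entanglement caused by errors.

Our guarantees start from the variability spaces of a dense fit, or from estimates of them. They do not cover the training of a nonlinear decoder. The robust algorithm assumes independent noise, and its polynomial running time has a large exponent. We report no experiments.

## A Theory

### A.1 Proof of Theorem 6

We first compute in the true coordinates, where $\mathcal V=\mathcal V_G$. Use the bases formed by matrix units and coordinate vectors. Since $X^\top e_i=\sum_jX_{ij}e_j$,

$$\begin{aligned}
\operatorname{dist}(X^\top e_ie_k^\top,V^z)^2&=\textstyle\sum_jX_{ij}^2(1-G^z_{jk}),\\
\operatorname{dist}(e_ke_i^\top X,V^z)^2&=\textstyle\sum_jX_{ij}^2(1-G^z_{kj}),\\
\operatorname{dist}(X^\top e_i,V^\ell)^2&=\textstyle\sum_jX_{ij}^2(1-G^a_{j\ell}).
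\end{aligned}$$

Multiply these lines by $G^z_{ik}$, $G^z_{ki}$ and $G^a_{i\ell}$ respectively, and sum. This gives

$$\langle X,\mathcal L_{\mathcal V_G}X\rangle=\sum_{i,j}N_{ij}X_{ij}^2.\tag{4}$$

So $\mathcal K(\mathcal V_G)$ is the set of consistent matrices. Substituting (1) into (3) shows that, for every tuple and every invertible $L$,

$$\mathcal K(\mathcal V\cdot L)=L^{-1}\mathcal K(\mathcal V)L.\tag{5}$$

This proves the first statement.

If $L$ is orthogonal, the maps in (1) are isometries. Hence $\langle X,\mathcal L_{\mathcal V\cdot L}X\rangle=\langle LXL^\top,\mathcal L_{\mathcal V}(LXL^\top)\rangle$, and the second statement follows from (4). ∎

### A.2 Proof of Theorem 7

**Lemma 13** (Characterizing alignment). *The tuple $\mathcal V\cdot R$ is aligned if and only if $Re_ie_i^\top R^{-1}\in\mathcal K(\mathcal V)$ for all $i$.*

*Proof.* By (5), we may take $R=I$. If $\mathcal V$ is aligned, apply (4) with $N_{ii}=0$.

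Conversely, suppose every $e_ie_i^\top$ lies in $\mathcal K(\mathcal V)$. For $J\in V^z$, we get $J_{ij}e_ie_j^\top=e_ie_i^\top Je_je_j^\top\in V^z$. For $v\in V^\ell$, we get $v_ie_i\in V^\ell$. So all the spaces are coordinate subspaces. ∎

Write $\mathcal K=\mathcal K(\hat{\mathcal V})$. If the algorithm returns $R$, then $\hat\theta\cdot R$ is sufficiently variable and attains the lower bound (2). This proves statement 2 and the rejection claim of statement 1.

Now suppose $\hat{\mathcal V}\cdot R_0$ is aligned for some $R_0$. By Lemma 13, $\mathcal K$ contains the rank-one matrices $P_i=R_0e_ie_i^\top R_0^{-1}$, which sum to $I$. We proceed in three steps.

**Step 1: the eigenvalues are distinct.** The discriminant of the characteristic polynomial is a polynomial function on $\mathcal K$. It is nonzero at $\sum_i iP_i$, so it is almost surely nonzero at $X$.

Thus $\mathbb R^d$ is a direct sum of $X$-invariant lines, one per real eigenvalue, and planes, one per conjugate pair. The columns of $R$ form bases of these summands. The projection onto each summand along the others is a real polynomial in $X$, so it belongs to $\mathcal K$.

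**Step 2: each plane can be split arbitrarily.** Let $F$ be the projection onto such a plane $W$. Restriction to $W$ identifies $F\mathcal KF\subseteq\mathcal K$ with a subalgebra of $\operatorname{End}(W)$. This subalgebra contains the field $\mathbb R[X|_W]\cong\mathbb C$ and is a vector space over it. Its real dimension is therefore 2 or 4.

Since $F=\sum_iFP_iF$, some $FP_iF$ has rank one. A field has no nonzero singular element, so the dimension is 4 and the subalgebra is all of $\operatorname{End}(W)$. In particular, it contains the two coordinate projections of the chosen basis of $W$.

Hence $Re_ie_i^\top R^{-1}\in\mathcal K$ for every $i$, and Lemma 13 proves statement 1.

For the symmetric variant, take the orthogonal matrix $R_0=L^\top$. Then $\sum_i iP_i$ is symmetric, so Step 1 applies on the symmetric part of $\mathcal K$. There are no planes, and $R$ is orthogonal.

**Step 3: consistency.** This is the argument of LL22 (Lemmas 18 and 19), included to show that it does not need independent noise. Let $\theta$ be sufficiently variable. Some term in the determinant of $LR$ is nonzero, so there is a permutation matrix $P$ for which $C=LRP$ has no zero on its diagonal. We have $\mathcal V_G\cdot C=\mathcal V_{G'}$, where $G'$ is the output graph relabelled by $P$.

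If $G^z_{ik}=1$, the matrix $C^\top e_ie_k^\top C$ is supported on $G'^z$. Its $(j,l)$ entry is $C_{ij}C_{kl}$, so $G'^z_{ik}=1$. Similarly $G^a\subseteq G'^a$. Both graphs have $\nu$ edges, hence $G'=G$.

Now let $C_{ij}\ne0$. The same entries show that $G^z_{ik}=1$ implies $G^z_{jk}=1$, and that $G^z_{ki}=1$ implies $G^z_{kj}=1$. Likewise, $G^a_{i\ell}=1$ implies $G^a_{j\ell}=1$. Therefore $N_{ij}=0$, and $C$ is consistent. ∎

### A.3 Proof of Theorem 9

#### A.3.1 Profiles and slices

Recall the orthonormal vectors $b_i=L^\top e_i$, and let $M=2d^2+d_a$. Define the **profile** of factor $i$ by

$$s_i:=\Big(\sum_jG^z_{ij}b_jb_j^\top,\ \ \sum_jG^z_{ji}b_jb_j^\top,\ \ G^a_{i,\cdot}\Big)\in\mathbb R^M.$$

Its coordinates lie in $[-1,1]$, and $\|s_i-s_j\|^2=w_{ij}$. A **class** is a maximal set of factors with the same profile. Distinct profiles are at distance at least $\gamma$.

From the input, form $M$ symmetric matrices $B_1,\dots,B_M$, which we call **slices**. They are the matrices of the quadratic forms

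$$u\mapsto\langle ue_k^\top,\tilde\Pi^z(ue_q^\top)\rangle,\qquad u\mapsto\langle e_ku^\top,\tilde\Pi^z(e_qu^\top)\rangle,\qquad u\mapsto u^\top\tilde\Pi^\ell u,$$

for $k,q\le d$ and $\ell\le d_a$. For $y\in\mathbb R^M$, put

$$H(y):=\sum_m(B_m-y_mI)^2.$$

**Lemma 14** (Distances to the profiles). *We have $\|B_m\|_{\rm op}\le1+\eta$. For every $y$ and every unit vector $u$,*

$$\Big|\sqrt{u^\top H(y)u}-\Big(\sum_j\|s_j-y\|^2\langle b_j,u\rangle^2\Big)^{1/2}\Big|\le\eta.\tag{6}$$

*The sorted square roots of the eigenvalues of $H(y)$ are within $\eta$ of the sorted distances $\|s_j-y\|$.*

*Proof.* The exact projections are

$$\Pi^z(Y)=\sum_{i,j}G^z_{ij}\langle b_ib_j^\top,Y\rangle\,b_ib_j^\top,\qquad\Pi^\ell=\sum_iG^a_{i\ell}b_ib_i^\top.$$

Their slices are therefore $D_m=\sum_i(s_i)_m\,b_ib_i^\top$.

Define $F_{kq}u:=E^z(ue_q^\top)e_k$. Since $E^z$ is self-adjoint, $F_{kq}^\top=F_{qk}$. The errors in the first family of slices are thus $(F_{kq}+F_{qk})/2$. By convexity,

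$$\sum_{k,q}\big\|\tfrac12(F_{kq}+F_{qk})u\big\|^2\le\sum_{k,q}\|F_{kq}u\|^2=\sum_q\|E^z(ue_q^\top)\|_F^2.$$

The second family is handled by transposition. Adding the third gives $\sum_m\|(B_m-D_m)u\|^2\le\eta^2$, which also bounds $\|B_m\|_{\rm op}$.

Consequently, the stacked maps $u\mapsto((B_m-y_mI)u)_m$ and $u\mapsto((D_m-y_mI)u)_m$ differ by at most $\eta$ in operator norm. The second has singular values $\|s_j-y\|$, with right singular vectors $b_j$. The triangle inequality gives (6), and Weyl's inequality for singular values gives the last claim. ∎

#### A.3.2 A random walk that visits every profile

Set

$$\delta:=\frac{c_0\eta^4}{(1+\eta)^6M^3},\qquad\rho:=1+\frac{\delta\eta^2}2,\qquad n:=\Big\lceil\frac{\log(2d^2)}{\log\rho}\Big\rceil,$$

where $c_0>0$ is a small universal constant fixed below. For a unit vector $u$, let $y(u):=(u^\top B_mu)_m$.

The walk starts at a uniformly random standard basis vector $u_0$. From a state $u$, with $y=y(u)$, it draws a uniform index $m$ and an independent uniform sign $\xi$. It then moves to $u'=u^+/\|u^+\|$, where

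$$u^+:=u-\frac\delta2H(y)u+\xi\sqrt{\delta M}\,(B_m-y_mI)u.\tag{7}$$

**Lemma 15** (Hitting a profile). *For each profile $s$, with probability at least $1/(2d^2)$ there is a $t\le n$ such that $\|y(u_t)-s\|\le\frac32\eta$.*

*Proof.* By Lemma 14, $H(s)$ has a unit eigenvector $x$ with eigenvalue $\mu\in[0,\eta^2]$. We show that $\langle x,u\rangle^4$ grows geometrically in expectation while $y(u)$ stays away from $s$. Since this quantity is at most 1, the growth must stop.

Fix a state $u$, and put $g:=s-y(u)$ and $\kappa:=2(1+\eta)\sqrt{\delta M}$. Then $\kappa\le2\sqrt{c_0}$. By Lemma 14:

- $\sqrt{\delta M}\,\|B_m-y_mI\|_{\rm op}$ and $\sqrt{\delta M}\,|g_m|$ are at most $\kappa$;
- $\delta\|H(y)\|_{\rm op}$, $\delta\|g\|^2$ and $\delta\mu$ are at most $\kappa^2$.

We require $c_0\le1/400$, so that $\kappa\le1/10$ and $u^+\ne0$. All $O(\cdot)$ constants below are universal.

**Step 1: an exact identity.** Introduce the weight $\chi:=1+\xi\sqrt{\delta M}\,g_m$. Since

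$$H(s)=H(y)-2\sum_mg_m(B_m-y_mI)+\|g\|^2I,$$

averaging (7) over $m$ and $\xi$ gives

$$\mathbb E[\chi u^+]=u-\frac\delta2H(y)u+\delta\sum_mg_m(B_m-y_mI)u=u-\frac\delta2H(s)u+\frac\delta2\|g\|^2u.$$

Taking the inner product with $x$ yields

$$\mathbb E\big[\chi\,\|u^+\|\,\langle x,u'\rangle\big]=\Big(1+\frac\delta2(\|g\|^2-\mu)\Big)\langle x,u\rangle.\tag{8}$$

There is no additive error here, so the identity remains useful when $\langle x,u\rangle$ is much smaller than $\eta$.

**Step 2: the normalization.** The last term of (7) is orthogonal to $u$, by the definition of $y(u)$. Hence $\|u^+\|^2=1+\zeta+O(\kappa^3)$, where

$$\zeta:=\delta M\|(B_m-y_mI)u\|^2-\delta\,u^\top H(y)u$$

satisfies $\mathbb E\zeta=0$ and $|\zeta|\le\kappa^2$. Also $|\chi-1|\le\kappa$, $\mathbb E(\chi-1)=0$ and $\mathbb E(\chi-1)^2=\delta\|g\|^2$. Taylor's theorem gives

$$(\chi\|u^+\|)^{4/3}=1+\tfrac43(\chi-1)+\tfrac29(\chi-1)^2+\tfrac23\zeta+O(\kappa^3),$$

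and therefore

$$\mathbb E(\chi\|u^+\|)^{4/3}=1+\tfrac29\delta\|g\|^2+O(\kappa^3).\tag{9}$$

**Step 3: growth.** Apply Hölder's inequality with exponents $4$ and $4/3$ to (8), and use (9). For a universal constant $c_1$,

$$\begin{aligned}
\mathbb E\langle x,u'\rangle^4&\ge\frac{\big(1+\frac\delta2(\|g\|^2-\mu)\big)^4}{\big(\mathbb E(\chi\|u^+\|)^{4/3}\big)^3}\,\langle x,u\rangle^4\\
&\ge\Big(1+\delta\big(\tfrac43\|g\|^2-2\mu\big)-c_1\kappa^3\Big)\langle x,u\rangle^4.
\end{aligned}$$

We have $\kappa^3=8\sqrt{c_0}\,\delta\eta^2$. Fix $c_0$ small enough that $c_1\kappa^3\le\delta\eta^2/2$. If $\|g\|>\frac32\eta$, then $\frac43\|g\|^2-2\mu\ge\eta^2$, so

$$\mathbb E\langle x,u'\rangle^4\ge\rho\,\langle x,u\rangle^4.$$

**Step 4: stopping.** Let $t_*$ be the first time at which $\|y(u_t)-s\|\le\frac32\eta$. By Step 3,

$$Y_t:=\rho^{-(t\wedge t_*)}\langle x,u_{t\wedge t_*}\rangle^4$$

is a submartingale. Its initial mean is $d^{-1}\sum_ix_i^4\ge d^{-2}$. Moreover, $Y_n\le1$ always, and $Y_n\le\rho^{-n}$ when $t_*>n$. Thus

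$$d^{-2}\le\mathbb EY_n\le\mathbb P(t_*\le n)+\rho^{-n}\le\mathbb P(t_*\le n)+\frac1{2d^2}.\qquad∎$$

#### A.3.3 The algorithm and its analysis

**Algorithm 2.**

1. Run $\lceil2d^2\log(d/p)\rceil$ independent walks of $n$ steps. Record every visited $y(u_t)$.
2. Keep the points $y$ for which the least eigenvalue of $H(y)$ is at most $(5\eta/2)^2$.
3. Among them, greedily select a maximal set with pairwise distances greater than $8\eta$.
4. For each selected $y$, take orthonormal eigenvectors of $H(y)$ for all eigenvalues at most $(8\eta)^2$, counted with multiplicity. These are the columns $U_i$ of $U$.
5. Set $\tilde G^z_{ij}=1$ if $\langle U_iU_j^\top,\tilde\Pi^z(U_iU_j^\top)\rangle>1/2$, and $\tilde G^a_{i\ell}=1$ if $U_i^\top\tilde\Pi^\ell U_i>1/2$. Set the other entries to zero.

Since $n=O(M^3(1+1/\eta)^6\log(2d))$, the running time is polynomial. By Lemma 15 and a union bound over at most $d$ profiles, with probability at least $1-p$ every profile is within $\frac32\eta$ of a recorded point. We work on this event.

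**Step 1: one point per class.** By Lemma 14, every recorded point within $\frac32\eta$ of a profile is kept. Conversely, every kept point is within $\frac72\eta$ of some profile. Two kept points near the same profile are at distance at most $7\eta$. Two near different profiles are at distance at least $\gamma-7\eta\ge9\eta$. So exactly one point is selected for each class.

**Step 2: the factors.** Let $y$ be the point selected for a class $\mathcal I$. Let $i\in\mathcal I$ and $r:=\|y-s_i\|\le\frac72\eta$. By Lemma 14, $H(y)$ has $|\mathcal I|$ eigenvalues at most $(r+\eta)^2\le(4.5\eta)^2$. All its other eigenvalues are at least $(\gamma-r-\eta)^2\ge(11.5\eta)^2$. The algorithm therefore takes exactly $|\mathcal I|$ vectors, which we label by $\mathcal I$.

Since $C_{ji}=\langle b_j,U_i\rangle$ and $\sum_jC_{ji}^2=1$, inequality (6) gives

$$\sum_j\big(\|s_j-y\|^2-r^2\big)C_{ji}^2\le(r+2\eta)^2-r^2\le18\eta^2.$$

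The terms with $j\in\mathcal I$ vanish. For $j\notin\mathcal I$, we have $\sqrt{w_{ij}}\ge16\eta$, so

$$\|s_j-y\|^2-r^2\ge w_{ij}-2r\sqrt{w_{ij}}\ge\tfrac9{16}w_{ij}.$$

Hence $\sum_jw_{ij}C_{ji}^2\le32\eta^2$, which is statement 1. In particular,

$$\sum_{j\notin\mathcal I}C_{ji}^2\le\frac{32\eta^2}{\gamma^2}\le\frac18.\tag{10}$$

**Step 3: the graph.** We have

$$\langle U_iU_j^\top,\Pi^z(U_iU_j^\top)\rangle=\sum_{k,l}G^z_{kl}C_{ki}^2C_{lj}^2.$$

The matrix $G^z$ is constant on each product of two classes. By (10), this average is within $1-(7/8)^2<1/4$ of $G^z_{ij}$.

Replacing $\Pi^z$ by $\tilde\Pi^z$ changes it by at most $\|E^z(U_iU_j^\top)\|_F$. This is at most $\|E\|_{\rm op}$. It is also at most $\eta$, because the map $v\mapsto E^z(U_iv^\top)$ has Hilbert–Schmidt norm at most $\eta$. Under the hypothesis of statement 2, the total error is below $1/2$, so the rounding is correct.

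For action edges, the two errors are at most $1/8$ and $1/4$. This proves statement 2.

**Step 4: the rotation.** For a class $\mathcal I$, let $\alpha_k$ be the principal angles between $\operatorname{span}\{U_i:i\in\mathcal I\}$ and $\operatorname{span}\{b_i:i\in\mathcal I\}$. The second space has an orthonormal basis $(U_i^0)_{i\in\mathcal I}$ with

$$\sum_{i\in\mathcal I}\|U_i-U_i^0\|^2=\sum_k2(1-\cos\alpha_k)\le2\sum_k\sin^2\alpha_k=2\sum_{i\in\mathcal I}\sum_{j\notin\mathcal I}C_{ji}^2.$$

Together these bases form an orthogonal matrix $U^0$. The matrix $C_0:=LU^0$ is block diagonal on the classes, hence consistent. By (10), $\|U-U^0\|_F\le8\sqrt d\,\eta/\gamma$. Since $\|R-U\|_F\le\|U^0-U\|_F$, the triangle inequality gives statement 3. ∎

### A.4 Proof of Proposition 10

Take $d=2$ and $G^z=0$. Let one action target both factors, and let $\gamma^2$ further actions target only the first. Then $w_{12}=\gamma^2$.

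Choose $\phi\le\pi/4$ with $\eta=\frac12\gamma\sin\phi$. Consider two sufficiently variable ground truths with this graph, whose axes $b_1,b_2$ and $b_1',b_2'$ differ by a rotation through $\phi$. Give as input the average of their projections.

The first action has no error. Each other action has error $\pm\frac12(b_1b_1^\top-b_1'b_1'^\top)$, whose square is $\frac14\sin^2\phi\,I$. So $\|E\|_*=\eta$ for both ground truths.

Any line makes an angle of at least $\phi/2$ with both axes of one of the two. For that ground truth, and under either labelling, the sum in Thm. 9(1) for this line is at least $\gamma^2\sin^2(\phi/2)\ge\eta^2$. ∎

### A.5 Proofs for Section 4

**Proof of Proposition 11.** The whitened fits are the models $\theta\cdot Q$ with $Q$ orthogonal, and such a fit has $\|Q\|_0$ edges. Index rows and columns by $\mathbb Z_7$. We use the classical circulant weighing matrix of order 7 and weight 4:

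$$Q^0_{i,i}=-\tfrac12,\qquad Q^0_{i,i+x}=\tfrac12\quad\text{for }x\in\{1,2,4\},$$

with zeros elsewhere.

Each $x\in\{1,2,4\}$ is a difference of elements of $\{0,1,2,4\}$ in exactly two ways, namely $x-0$ and $2x-x$. So rows $i$ and $i+x$ overlap exactly in columns $i+x$ and $i+2x$, and those two columns overlap exactly in those two rows. Every pair of rows has this form. Their inner product is $-\frac14+\frac14=0$, so $Q^0$ is orthogonal.

Let $Q$ be any orthogonal matrix with the same support, and write $q(i,x):=Q_{i,i+x}$. The submatrix on these two rows and columns is

$$\begin{bmatrix}\alpha&\beta\\\beta'&\alpha'\end{bmatrix}=\begin{bmatrix}q(i,x)&q(i,2x)\\q(i+x,0)&q(i+x,x)\end{bmatrix}.$$

Orthogonality of the rows and of the columns gives $\alpha\beta'=-\beta\alpha'$ and $\alpha\beta=-\beta'\alpha'$. All four entries are nonzero, so $|\alpha|=|\alpha'|$ and $|\beta|=|\beta'|$.

Since $x$ generates $\mathbb Z_7$, the first equality shows that $|q(i,x)|$ does not depend on $i$. The second then shows that all 28 entries have the same magnitude, which must be $1/2$.

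An orthogonal matrix near $Q^0$ keeps these 28 entries nonzero, with the same signs. If it has no other nonzero entry, it therefore equals $Q^0$. ∎

**Proof of Theorem 12.** We reduce from maximum cut in a simple graph, which is NP-hard (Garey et al., 1976). Let $\Gamma$ have $n$ vertices and $m\ge1$ edges, and let $K:=(4m+1)^{\lceil1/c\rceil}$.

**Step 1: the model.** Give each vertex $u$ a plane $e_u\otimes\mathbb R^2\subseteq\mathbb R^{2n}$ and $K$ real actions. Let $u(\ell)$ be the vertex of action $\ell$, and define

$$\lambda=Wz^{t-1}+\sum_\ell e_{u(\ell)}\otimes\begin{bmatrix}a_\ell^{t-1}\\(a_\ell^{t-1})^2\end{bmatrix},\qquad W=\sum_{uv\in\Gamma,\ u<v}e_ue_v^\top\otimes\begin{bmatrix}1&-1\\1&1\end{bmatrix}.$$

The term $Wz^{t-1}$ is omitted at $t=1$. Then $V^z=\operatorname{span}\{W\}$, and $V^\ell$ is the plane of $u(\ell)$. In particular, the values of $\lambda$ affinely span $\mathbb R^{2n}$.

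We have $\|G\|_0=2nK+4m$ and $\nu=2nK+1$, so $\|G\|_0-\nu\le\|G\|_0^c$. For fixed $c$, the model has polynomial size.

**Step 2: an optimal fit respects the planes.** A fit $\theta\cdot R$ has independent noise exactly when the columns of $R$ are orthogonal. Rescaling columns does not change the graph, so take $R$ orthogonal. The number of edges is

$$\|R^\top WR\|_0+K\sum_{k=1}^{2n}\#\{u:\ \text{column }k\text{ of }R\text{ has a nonzero component in the plane of }u\}.$$

If some column has components in two planes, this is at least $2nK+K>\|G\|_0$. So an optimal $R$ consists of an orthonormal basis of each plane. Describe the axes of the basis at $u$ by an angle $\alpha_u$ modulo $\pi/2$.

**Step 3: counting.** Each nonzero block of $W$ is $\sqrt2$ times a rotation through $\pi/4$. In the new basis, the block of an edge $uv$ has two nonzero entries if $\alpha_u-\alpha_v\equiv\pi/4\pmod{\pi/2}$, and four otherwise.

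The edges with two entries contain no odd cycle, because an odd multiple of $\pi/4$ is nonzero modulo $\pi/2$. Their number is thus at most $\operatorname{maxcut}(\Gamma)$. Assigning the angles $0$ and $\pi/4$ to the two sides of a maximum cut attains this bound. The least number of edges is therefore

$$2nK+4m-2\operatorname{maxcut}(\Gamma),$$

which determines the maximum cut. ∎
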